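# Sums of Arbitrary Ridge Functions: How Many Directions Do Polynomials Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To write every polynomial of degree at most $k$ in $p\ge 2$ variables as a sum of measurable functions of fixed linear combinations, one needs $\binom{k+p-1}{k}$ combinations. We show that if non-measurable functions are allowed, the least number lies between $k(p-1)+1$ and $\frac32k(p-1)+1$. It equals $3k$ when $p=3$, and $2p+1$ when $k=2$ and $p\ge4$. The same numbers count the projections needed to determine the moments up to order $k$ of every finite sample. With non-measurable terms allowed, $n$-term uniform approximation of functions with $s$ bounded derivatives on a ball has worst-case order $n^{-s}$ in every dimension $p\ge2$.

## 1. Introduction and Statement of Results

We study the number of terms required in the representation that underlies projection pursuit regression,

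$$(1.1)\qquad f(x)=\sum_{i=1}^n g_i(a^i\cdot x),\qquad x\in\mathbb R^p .$$

Here $p\ge2$, and the *directions* $a^i$ are non-zero and pairwise non-proportional. The summands are called ridge functions.

Proposition 1 of Diaconis and Shahshahani (1983) provides $\binom{k+p-1}{k}$ directions that serve for all forms, that is, homogeneous polynomials, of degree $k$. For polynomial $g_i$ this is optimal by a dimension count. It remains optimal for measurable $g_i$, as noted after Lemma 3. This paper asks how far the number can be lowered when nothing is assumed about the $g_i$.

**DEFINITION.** For $A=\{a^1,\dots,a^n\}$, let $\mathcal R(A)$ be the space of functions (1.1) with arbitrary $g_i:\mathbb R\to\mathbb R$. For $k\ge1$, let $w(k,p)$ be the least size of a set $A$ such that $\mathcal R(A)$ contains every polynomial of degree at most $k$.

It turns out that $w(k,p)$ grows only linearly in each of $k$ and $p$.

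**THEOREM 1.** *Let $n=\lfloor \frac32k(p-1)\rfloor+1$, and let $t_1,\dots,t_n$ be real numbers algebraically independent over $\mathbb Q$. Every polynomial of degree at most $k$ has the form (1.1) with $a^i=(1,t_i,\dots,t_i^{p-1})$ and some, possibly non-measurable, $g_i$. No set of $k(p-1)$ or fewer directions has this property. Thus*

$$(1.2)\qquad k(p-1)+1\ \le\ w(k,p)\ \le\ \tfrac32k(p-1)+1 .$$

Almost every choice of the $t_i$ qualifies. The next two theorems show that neither of the constants $\frac32$ and $1$ in (1.2) can be improved.

**THEOREM 2.** *For every $k\ge1$, $\;w(k,3)=3k$.*

**THEOREM 3.** *For every $p\ge4$, $\;w(2,p)=2p+1$.*

These three theorems are proved in Section 2. When $k\ge3$ and $p\ge4$ we determine $w(k,p)$ only to within the factor $\frac32$.

**APPLICATION 1.** The product $x_1x_2\cdots x_p$ is not a linear combination of fewer than $2^{p-1}$ $p$th powers of linear forms (Ranestad and Schreyer (2011)). With measurable $g_i$ it therefore needs $2^{p-1}$ terms, however the directions are chosen. Theorem 1 uses $\frac32p(p-1)+1$. For $p=20$ the two counts are $524{,}288$ and $571$.

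**APPLICATION 2.** The number $w(k,p)$ has a meaning that involves no irregular functions. Call a finite multiset in $\mathbb R^p$ a *sample*. Then $f\in\mathcal R(A)$ if and only if $f$ has the same sum over any two samples whose projections agree, as multisets, in each direction of $A$.

One implication is clear. For the other, extend $f$ linearly to the rational vector space with basis the points of $\mathbb R^p$, and consider the linear map recording all $n$ projections. Up to a scalar, an element of its kernel is a difference of two samples with equal projections. If $f$ vanishes on the kernel, it factors through the map, and this produces the $g_i$. Duality of this kind is well known; see Ismailov (2008).

So $w(k,p)$ is the least number of fixed projections that determine the moments up to order $k$ of every sample, whatever its size. For example, 201 suitable projections determine the mean and covariance matrix of every sample in $\mathbb R^{100}$, and no 200 projections do.

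For distributions with densities, 5050 projections are needed. Indeed, a non-zero quadratic form $F$ vanishes on any smaller set of directions. If $\phi$ is a smooth bump function, adding a small multiple of $F(\partial)\phi$ to a normal density changes a second moment and none of these projections. Since densities are limits of empirical distributions, the statement about samples depends on exact equality of the projections.

Representations with arbitrary $g_i$ have been studied mainly in connection with a question of Buhmann and Pinkus (1999): if $f$ in (1.1) is smooth, can the $g_i$ be replaced by smooth functions? Aliev and Ismailov (2020) showed that they can, up to a polynomial remainder. The closest work to ours is Aliev (2026), which shows that the remainder cannot be removed. He writes $x_2^2$ using seven directions $(1,t_i,t_i^2)$ with algebraically independent $t_i$, by means of a derivation of $\mathbb R$ and Lagrange interpolation. These ingredients also underlie our Lemma 1. His example saves no terms, since six directions suffice for all quadratics on $\mathbb R^3$, although the same computation with $k$th powers would give $x_2^k$ from $3k+1$ directions. What is added here is the treatment of all polynomials in all dimensions, and lower bounds valid for every set of directions.

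Section 3 contains two extensions. The first shows that, for almost every form of large degree, the lower bounds change little when the directions may depend on the form. The second concerns approximation. With $n$ integrable ridge functions, the worst-case error for smoothness $s$ has order $n^{-s/(p-1)}$; see Maiorov (1999) and Geuchen et al. (2024). With arbitrary ridge functions, the order in the uniform norm is exactly $n^{-s}$.

## 2. Proof and Discussion of Theorems 1, 2 and 3

We give the constructions first. A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(uv)=uDv+vDu$. There is a derivation taking any prescribed real values on an algebraically independent set; see Lemma 2.1 of Aliev (2026). We apply derivations to vectors and matrices entry by entry.

Identify $x\in\mathbb R^p$ with the polynomial $x(t)=x_1+x_2t+\dots+x_pt^{p-1}$. For the directions of Theorem 1, $a^i\cdot x=x(t_i)$. Put $d=k(p-1)$. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_k)$ and real $t$, define a $k$-linear form on $\mathbb R^p$ by

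$$J_{\alpha,t}(y_1,\dots,y_k)=\prod_{j=1}^k y_j^{(\alpha_j)}(t),$$

where the superscripts denote ordinary derivatives in $t$. For a finite index set $I$, let $W(I)$ be the vector space of functions

$$\sum_{i\in I}G_i\big(y_1(t_i),\dots,y_k(t_i)\big),\qquad G_i:\mathbb R^k\to\mathbb R\ \text{ arbitrary}.$$

The first lemma says that each direction beyond the first $d+1$ supplies one more derivative.

**LEMMA 1.** *Let the $t_i$ be algebraically independent. If $|I|\ge d+1+|\alpha|$, then $J_{\alpha,t}\in W(I)$ for every real $t$.*

*Proof.* As a function of $t$, $J_{\alpha,t}$ is a polynomial of degree at most $d$. By Lagrange interpolation it suffices to treat $t=t_i$ for each $i\in I$. This is immediate for $\alpha=0$. We proceed by induction on $|\alpha|$.

Fix $i\in I$. Choose a derivation with $Dt_i=1$ and $Dt_l=0$ for $l\ne i$. Then

$$D\big(y(t_i)\big)=(Dy)(t_i)+y'(t_i),\qquad D\big(y(t_l)\big)=(Dy)(t_l)\quad(l\ne i).$$

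The second identity shows that $W(I\setminus\{i\})$ is preserved by each substitution $y_j\mapsto Dy_j$. The operations $y\mapsto Dy$ and $y\mapsto y'$ commute, so iterating the first identity gives

$$(2.1)\qquad\prod_{j=1}^kD^{\alpha_j}\big(y_j(t_i)\big)=\sum_{\beta\le\alpha}\binom{\alpha}{\beta}J_{\beta,t_i}\big(D^{\alpha_1-\beta_1}y_1,\dots,D^{\alpha_k-\beta_k}y_k\big).$$

The left side lies in $W(\{i\})$. For $\beta\ne\alpha$, the induction hypothesis gives $J_{\beta,t_i}\in W(I\setminus\{i\})$. Hence the corresponding term on the right lies in $W(I\setminus\{i\})$ too. The remaining term is $J_{\alpha,t_i}(y_1,\dots,y_k)$, which must therefore lie in $W(I)$. ∎

**LEMMA 2.** *The $J_{\alpha,t}$ with $|\alpha|\le d/2$ and $t\in\mathbb R$ span all real $k$-linear forms on $\mathbb R^p$.*

*Proof.* Suppose a linear functional annihilates them. Let $T(u_1,\dots,u_k)$ be its value on the form $\prod_j y_j(u_j)$. This is a polynomial of degree at most $p-1$ in each variable, and it determines the functional. By assumption, all derivatives of $T$ of order at most $d/2$ vanish at every point $(t,\dots,t)$. Taking $t=0$ shows that each monomial of $T$ has degree greater than $d/2$.

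The polynomial

$$T^*(u)=(u_1\cdots u_k)^{p-1}\,T(1/u_1,\dots,1/u_k)$$

has the same vanishing property for $t\neq0$, and by continuity for $t=0$. Its monomials also have degree greater than $d/2$, so those of $T$ have degree less than $d/2$. Hence $T=0$. ∎

*Proof of the upper bound in Theorem 1.* Since $n=d+1+\lfloor d/2\rfloor$, the two lemmas put every $k$-linear form in $W(\{1,\dots,n\})$. Setting $y_1=\dots=y_k=x$ puts every form of degree $k$ in $\mathcal R(A)$. The same argument applies in each lower degree. ∎

*Proof of the upper bound in Theorem 2.* Let $p=3$. For every $t$,

$$Q(x):=x_2^2-4x_1x_3=x'(t)^2-2x(t)x''(t).$$

We claim that the products $Q^jx(t)^{l-2j}$, with $0\le 2j\le l$ and $t\in\mathbb R$, span the forms of degree $l$. The substitution $x=(u^2,2uv,v^2)$ parametrizes the irreducible conic $Q=0$. It turns $x(t)^l$ into $(u+tv)^{2l}$, and these powers span the binary forms of degree $2l$. So each form of degree $l$ is a combination of the $x(t)^l$ plus a multiple of $Q$. The claim follows by induction.

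By Lemma 1 with $l$ factors and $|\alpha|=2j$, the product $Q^jx(t)^{l-2j}$ can be represented with any $2l+2j+1$ of the directions $(1,t_i,t_i^2)$. If $k$ is odd, this number is at most $3k$ for all $l\le k$, and we are done.

If $k$ is even, the number is at most $3k-1$ except for $Q^{k/2}$. Thus $3k-1$ directions give all forms of lower degree, and a space of forms of degree $k$ of codimension at most one. Since $k$th powers of linear forms span all forms of degree $k$, one further direction suffices. ∎

*Proof of the upper bound in Theorem 3.* Choose algebraically independent numbers $b_i$ $(1\le i\le p)$ and $C_{ij}$ $(i<j)$. Complete the matrix $C$ so that $C+C^T=bb^T$. Given $e\in\mathbb R^p$, choose a derivation with $Db=e$ and $DC_{ij}=b_ie_j$ for $i<j$. Applying $D$ to $C+C^T=bb^T$ shows that $DC=be^T$. With $y=Dx$ we have

$$D(b\cdot x)=b\cdot y+e\cdot x,\qquad D(Cx)=Cy+(e\cdot x)b,\qquad 2\,y\cdot Cy=(b\cdot y)^2 .$$

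It follows that $[D(b\cdot x)]^2-2\,Dx\cdot D(Cx)=(e\cdot x)^2$. Equivalently,

$$(e\cdot x)^2=[D(b\cdot x)]^2-\frac12\sum_{i=1}^p\big[D\big(x_i+(Cx)_i\big)\big]^2+\frac12\sum_{i=1}^p\big[D\big(x_i-(Cx)_i\big)\big]^2 .$$

The $2p+1$ directions used here are $b$ and the rows of $I\pm C$. They do not depend on $e$, so they represent every quadratic form. They span $\mathbb R^p$, so they also represent every affine function. ∎

We turn to the lower bounds. If a form $F$ vanishes on $A$, then $F(\partial)$ annihilates all smooth ridge sums with these directions. The constructions above show that this can fail for polynomials in $\mathcal R(A)$. We single out forms for which it survives.

Let $S=\mathbb R\otimes_{\mathbb Q}\dots\otimes_{\mathbb Q}\mathbb R$, with $k$ factors. This is a commutative ring. Write $\iota_j:\mathbb R\to S$ for the inclusion of the $j$th factor and $\pi:S\to\mathbb R$ for multiplication. These are ring homomorphisms, and $\pi\iota_j$ is the identity.

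**DEFINITION.** A real form $F$ of degree $k$ is an *obstruction* for $A$ if there is a $k$-linear form $T$ on $S^p$, with coefficients in $S$, such that

$$(2.2)\qquad T(\iota_1a,\dots,\iota_ka)=0\quad\text{for all }a\in A,$$

and $F(\xi)=(\pi T)(\xi,\dots,\xi)$. Here $\pi$ is applied to the coefficients of $T$.

**LEMMA 3.** *If $F$ is an obstruction of degree $k$ for $A$, and $f\in\mathcal R(A)$ is a form of degree $k$, then $F(\partial)f=0$. In particular, if $F\ne0$, then some form of degree $k$ is not in $\mathcal R(A)$.*

*Proof.* We first reduce to multi-additive functions, as in Aliev and Ismailov (2020). Write $f$ as in (1.1), and let $\Delta_v$ denote the difference operator with step $v$. Fix $i$ and a real number $z$. For each $j\ne i$ choose $v_j\perp a^j$ with $a^i\cdot v_j=z$, and choose any $v$ with $a^i\cdot v=z$. Applying $\Delta_v^{k+1}\prod_{j\ne i}\Delta_{v_j}$ to (1.1) gives $\Delta_z^{n+k}g_i=0$.

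This holds for all $z$. By the classical solution of Fréchet's equation (Kuczma (2009), Chapter 15),

$$g_i(z)=\sum_{m<n+k}G_{im}(z,\dots,z),$$

where $G_{im}$ is symmetric and additive in each of its $m$ arguments. Replace $x$ by $rx$ in (1.1), with $r$ rational, and compare coefficients of $r^k$. Polarization then gives

$$(2.3)\qquad \partial_{v_1}\cdots\partial_{v_k}f=k!\sum_iG_{ik}(a^i\cdot v_1,\dots,a^i\cdot v_k)\quad\text{for all }v_1,\dots,v_k\in\mathbb R^p.$$

The coefficient array of $T$ is a finite sum $\sum_l v_{l1}\otimes\dots\otimes v_{lk}$, with $v_{lj}\in\mathbb R^p$ and tensor products over $\mathbb Q$. In these terms $F(\xi)=\sum_l\prod_j(\xi\cdot v_{lj})$, and (2.2) reads

$$\sum_l(a^i\cdot v_{l1})\otimes\dots\otimes(a^i\cdot v_{lk})=0 .$$

Each $G_{ik}$ factors through a $\mathbb Q$-linear map on $S$. Summing (2.3) over $l$ therefore gives $F(\partial)f=0$. The last assertion holds because $F(\partial)F>0$ when $F\ne0$. ∎

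*Remark.* Measurable solutions of Fréchet's equation are ordinary polynomials (same reference). So if the $g_i$ are measurable, a form $f$ of degree $k$ in (1.1) is a linear combination of the $(a^i\cdot x)^k$. This justifies the statements about measurable $g_i$ in Section 1.

Three rules follow directly from the definition.

(a) A linear form vanishing on $A$ is an obstruction for $A$.

(b) Every form is an obstruction for the empty set.

(c) If $F$ and $F'$ are obstructions for $A$ and $A'$, then $FF'$ is an obstruction for $A\cup A'$. To see this, take $T\otimes T'$.

Call an obstruction *proper* if it is non-zero and its coefficients lie in the field $\mathbb Q(A)$ generated by the coordinates of the directions. The field will matter only in Section 3. If some non-zero form of a given degree vanishes on $A$, then one with coefficients in $\mathbb Q(A)$ does, since the conditions are linear.

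*Proof of the lower bound in Theorem 1.* Split a set of at most $k(p-1)$ directions into $k$ groups of size at most $p-1$. Each group lies in a hyperplane. Rules (a) and (c) give a proper obstruction of degree $k$, and Lemma 3 applies. ∎

This grouping of directions appears, for smooth functions on $\mathbb R^3$, in the remark after Theorem 5 of Diaconis and Shahshahani (1983). The exact values require obstructions that do not split into linear factors.

**LEMMA 4.** *Let $L$ be a matrix over $S$ such that the rows of $\pi L$ are linearly independent. Every real solution of $(\pi L)v=0$ has the form $v=\pi u$ with $Lu=0$.*

*Proof.* Reorder the columns so that $L=(L_1,L_2)$ with $\pi L_1$ invertible, and write $v=(v_1,v_2)$ accordingly. Put $z=\iota_1(v_2/\det\pi L_1)$ and take

$$u=\big(-\operatorname{adj}(L_1)L_2z,\ \det(L_1)\,z\big).\qquad∎$$

Say that $A$ is *$k$-independent* if the powers $(a\cdot x)^k$, $a\in A$, are linearly independent. Lemma 4, applied to the equations (2.2), gives a fourth rule.

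(d) If $A$ is $k$-independent, every form of degree $k$ vanishing on $A$ is an obstruction.

**LEMMA 5.** *Suppose $|A|\le2p$ and some non-zero quadratic form vanishes on $A$. Then $A$ has a proper obstruction of degree $2$.*

*Proof.* By (a), (c) and (d), we may assume that $A$ is not contained in a union of two hyperplanes and is not 2-independent.

Consider a relation $\sum_{a\in\Gamma}\lambda_aaa^T=0$, where $\emptyset\ne\Gamma\subset A$ and all $\lambda_a\ne0$. Let $\rho\ge2$ be the dimension of the span of $\Gamma$. The vectors $(a\cdot x)_{a\in\Gamma}$ form a $\rho$-dimensional isotropic subspace for the non-degenerate form $\sum\lambda_az_a^2$. Hence $|\Gamma|\ge2\rho$.

If $\rho<p$, adjoining $p-1-\rho$ members of $A$ to $\Gamma$ puts at least $p+1$ directions in one hyperplane. The remaining directions lie in a second hyperplane, contrary to assumption. So $\rho=p$, $\Gamma=A$ and $|A|=2p$. Every relation thus involves all of $A$, and the relation is unique up to a scalar.

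Rescaling a direction multiplies its equation in (2.2) by a unit, so it does not change the obstructions. We may therefore take $\lambda_a=\pm1$. Let the columns of $P$ be a basis chosen from $A$, and let the columns of $P'$ be the other directions. The relation becomes

$$H:=PEP^T=P'E'P'^T,$$

where $E$ and $E'$ are diagonal with entries $\pm1$. In particular $H$ and $P'$ are invertible.

Use a subscript $j$ for the image of a matrix under $\iota_j$, and put

$$Z=P_2EP_1^T,\qquad Z'=P_2'E'P_1'^T .$$

Direct multiplication gives $ZH_1^{-1}Z^T=H_2=Z'H_1^{-1}Z'^T$. Consequently

$$(Z-Z')H_1^{-1}(Z+Z')^T=ZH_1^{-1}Z'^T-Z'H_1^{-1}Z^T$$

is skew-symmetric. We seek $T(y,z)=y^TMz$ with

$$M=\tfrac12H_1^{-1}(Z+Z')^TN,\qquad N\text{ symmetric over }S.$$

Then $\pi M=\pi N$, since $\pi Z=\pi Z'=H$. For every such $N$,

$$\sum_{a\in A}\lambda_aT(\iota_1a,\iota_2a)=\operatorname{tr}\big(M(Z-Z')\big)=\tfrac12\operatorname{tr}\big(N(Z-Z')H_1^{-1}(Z+Z')^T\big)=0 .$$

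So one of the $2p$ equations (2.2) follows from the rest. The other $2p-1$ are linear in $N$. Under $\pi$ they become the equations $a^T(\pi N)a=0$, which are linearly independent. By Lemma 4, every quadratic form vanishing on $A$ is an obstruction. ∎

*Proof of the lower bound in Theorem 3.* For $p\ge4$ we have $2p<p(p+1)/2$. So some non-zero quadratic form vanishes on any set of at most $2p$ directions. Apply Lemmas 5 and 3. ∎

For Theorem 2, regard directions in $\mathbb R^3$ as points of the projective plane. The next lemma is a special case of known results on dependent sets of points; see Couvreur (2012). We include a short proof.

**LEMMA 6.** *Let $k\ge3$ and $|A|<3k$. If no three points of $A$ are collinear and no six lie on a conic, then $A$ is $k$-independent.*

*Proof.* Suppose not, and let $\Gamma\subset A$ be a minimal dependent subset, of size $m$. Let $h(i)$ be the dimension of the space of restrictions to $\Gamma$ of forms of degree $i$.

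Choose a linear form that is non-zero at every point of $\Gamma$. The quotient of the homogeneous coordinate ring of $\Gamma$ by this form is a graded ring $\mathbb R[u,v]/J$. Its part of degree $i$ has dimension $\delta(i)=h(i)-h(i-1)\ge0$. If $J_i\ne0$, then $\dim J_{i+1}\ge\dim J_i+1$, so $\delta(i+1)\le\delta(i)$. Therefore

$$(2.4)\qquad\text{if }i\ge2\text{ and }\delta(i)\le2,\text{ then }\delta(j)\le2\text{ for all }j\ge i.$$

By minimality, $h(k)=m-1$, and there are non-zero $\lambda_a$ with $\sum_{a\in\Gamma}\lambda_aF(a)=0$ for all forms $F$ of degree $k$. The restrictions in degrees $i$ and $k-i$ are then orthogonal for a non-degenerate bilinear form, so

$$h(i)+h(k-i)\le m .$$

Since $h(1)=\min(3,m)$ and $2h(1)\le m$, we have $m\ge6$. Hence $h(1)=3$, $h(2)=6$ and $h(k-2)\le m-6$. It follows that

$$\delta(k-1)+\delta(k)=h(k)-h(k-2)\ge5 .$$

By (2.4), $\delta(i)\ge3$ for $2\le i\le k-1$. Thus $h(k-2)\ge3(k-2)$ and $m\ge3k$, a contradiction. ∎

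*Proof of the lower bound in Theorem 2.* We show by induction that every $A\subset\mathbb R^3$ with $|A|\le3k-1$ has a proper obstruction of degree $k$. For $k=1$ use (a). For $k=2$ use Lemma 5, since any five points lie on a conic. Now let $k\ge3$.

If three points are collinear, they have a proper obstruction of degree 1. At most $3(k-1)-1$ points remain, so induction and (c) apply.

If six points lie on a conic, they have a proper obstruction of degree 2 by Lemma 5. At most $3(k-2)-1$ points remain, and we conclude in the same way.

Otherwise $A$ is $k$-independent by Lemma 6. Since $3k-1<\binom{k+2}{2}$, a non-zero form of degree $k$ vanishes on $A$, and (d) applies. Lemma 3 completes the proof. ∎

## 3. Some Extensions

In projection pursuit the directions are chosen after $f$ is given. For almost every form of large degree, this freedom lowers the bounds of Section 2 only by a factor $1-O(k^{-1/2})$.

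**THEOREM 4.** *Let $p\ge3$, and suppose $c=\lceil4\sqrt k\,\rceil<k$. Let $f$ be a form of degree $k$ whose coefficients are algebraically independent over $\mathbb Q$. If $f\in\mathcal R(A)$, then $|A|>(k-c)(p-1)$. If in addition $p=3$, then $|A|\ge3(k-c)$.*

*Proof.* Put $q=p-1$, and suppose that one of the conclusions fails. Then $|A|\le\frac32kq$. Scale each direction so that one coordinate equals 1. The field $\mathbb Q(A)$ then has transcendence degree at most $\frac32kq^2$.

By the proofs in Section 2, $A$ has a proper obstruction $F$ of degree $k-c$. By (b), (c) and Lemma 3, $(FG)(\partial)f=0$ for every monomial $G$ of degree $c$. These are $\binom{c+q}{q}$ independent linear equations over $\mathbb Q(A)$ in the $r=\binom{k+q}{q}$ coefficients of $f$. Comparing transcendence degrees gives

$$(3.1)\qquad r\le\tfrac32kq^2+r-\binom{c+q}{q}.$$

For $c\ge4$ and $q\ge2$ we have $1+c/(q+1)\ge(1+1/q)^2$. So $q^{-2}\binom{c+q}{q}$ is non-decreasing in $q$. Its value at $q=2$ exceeds $c^2/8\ge2k$. This contradicts (3.1). ∎

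With Theorem 2, this shows that almost every ternary form of degree $k$ needs $3k-O(\sqrt k)$ terms when both the directions and the $g_i$ are unrestricted. With measurable $g_i$, a count of parameters shows that it needs at least $\frac13\binom{k+2}{2}$.

Finally we consider approximation. Let $B^p$ be the closed unit ball and $s$ a positive integer. Let $\mathcal F^s_p$ be the set of continuous functions on $B^p$ whose weak derivatives of orders $0$ through $s$ are bounded by 1. Put

$$e_n=\sup_{f\in\mathcal F_p^s}\ \inf_{|A|\le n}\ \inf_{R\in\mathcal R(A)}\ \sup_{x\in B^p}|f(x)-R(x)| .$$

**THEOREM 5.** *For $p\ge2$ there are positive constants $c_1,c_2$, depending only on $s$ and $p$, such that*

$$c_1n^{-s}\le e_n\le c_2n^{-s}\qquad(n\ge1).$$

*The upper bound holds with directions that do not depend on $f$.*

We use two known facts, stated as Proposition 2.5 and Theorem 1.1 in Geuchen et al. (2024).

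(i) Each $f\in\mathcal F_p^s$ is within uniform distance $C(s,p)k^{-s}$ of a polynomial of degree at most $k$.

(ii) There is $c(s)>0$ such that, for each $n$, some $f_0\in\mathcal F_2^s$ is at uniform distance at least $c(s)n^{-s}$ on $B^2$ from every sum of $n$ continuous ridge functions.

*Proof of Theorem 5.* The upper bound follows from (i) and Theorem 1 with $k=\lfloor2(n-1)/(3(p-1))\rfloor$. If $k=0$, use $R=0$.

For the lower bound we show that irregular terms give no advantage in the plane. Regard $f_0$ from (ii) as a function of the first two coordinates on $B^p$. Suppose $|f_0-R|\le\varepsilon$ on $B^p$, where $R\in\mathcal R(A)$ and $|A|\le n$. Restricted to the coordinate plane, $R$ is a sum of $m\le n$ ridge functions in distinct directions. If $v_1,\dots,v_m$ are unit vectors in the plane perpendicular to these directions, then

$$(3.2)\qquad\Delta_{\eta v_1}\cdots\Delta_{\eta v_m}R=0\quad\text{for all real }\eta .$$

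The function $R$ is bounded on $B^2$ but need not be measurable, so we smooth it with an invariant mean. Embed $B^2$ in the torus $(\mathbb R/4\mathbb Z)^2$. Let $R_0$ equal $R$ on $B^2$ and $0$ elsewhere. As the torus is abelian, there is a translation-invariant mean $\mu$ on all its bounded functions. Let $0<\delta<\frac12$. Choose a smooth $\phi\ge0$, supported in $|y|\le\delta$, with $\mu(\phi)=1$. Put

$$\tilde R(x)=\mu_y\big[\phi(y)R_0(x+y)\big]=\mu_y\big[\phi(y-x)R_0(y)\big].$$

The second expression shows that $\tilde R$ is smooth, because difference quotients of $\phi$ and of its derivatives converge uniformly. The first shows that $|\tilde R-f_0|\le\varepsilon+2\delta$ on the disc $U=\{|x|<1-\delta\}$. It also shows that $\tilde R$ satisfies (3.2) at each point of $U$ for small $\eta$. Hence $\partial_{v_1}\cdots\partial_{v_m}\tilde R=0$ on $U$.

It follows that $\tilde R$ is a sum of $m$ smooth ridge functions on $U$, by the argument for Theorem 3 of Diaconis and Shahshahani (1983). Namely, by induction $\partial_{v_m}\tilde R$ is a sum of $m-1$ of them. Subtracting suitable multiples of their antiderivatives from $\tilde R$ leaves a function that is constant on chords parallel to $v_m$.

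Thus $\tilde R((1-2\delta)x)$ is a sum of at most $n$ continuous ridge functions on $B^2$, and it is within $\varepsilon+6\delta$ of $f_0$. Applying (ii) and letting $\delta\to0$ gives $\varepsilon\ge c(s)n^{-s}$. ∎
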